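\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eUS}{e^{\mathrm{US}}}
\newcommand{\eBL}{e^{\mathrm{USPGBL}}}
\newcommand{\eWR}{e^{\mathrm{RFWR}}}

\title{The Effective Sample Size of the Unordered Set Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unordered set estimator uses $k$ samples without replacement to estimate an expectation under a discrete distribution $p$. Kool, van Hoof and Welling showed that its variance is at most that of one sample, and a classical argument improves this to $k$ independent samples. We show that the right number is the \emph{coupon collector time} $n_k$, the expected number of independent draws needed to see $k$ distinct values, which can be exponential in $k$. For every $p$, the worst-case variance relative to one sample lies between $1/n_k-\min_i p(i)$ and $\min\{1/(1+n_{k-1}),\,5/n_k\}$. We also prove a bound for each individual function, with coefficients that are optimal up to one sample, and a coupon collector bound for the policy gradient estimator with built-in baseline. As a consequence, for every $p$, about $1.3m+2$ samples match the worst-case variance of \emph{any} unbiased method that uses $m$ evaluations. The main tool is a size-bias inequality for order statistics of exponential variables with arbitrary rates.
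\end{abstract}

\section{Introduction}
How much is a skipped duplicate worth? Consider estimating
\begin{equation}
\mu=\E_{x\sim p}[f(x)]=\sum\nolimits_{i\in D}p(i)f(i),
\end{equation}
or its gradient with respect to the parameters of $p$, from $k$ evaluations of $f$. \citet{kool2020} do this with the \emph{unordered set estimator} $\eUS$, which reweights a sample without replacement. Their Theorem~1 identifies it as the Rao-Blackwellization of a single sample, so that $\Var(\eUS)\le\Var_p(f)$. Their Theorem~2 shows that a baseline can be built into the corresponding gradient estimator without bias. Neither result says how large the variance reduction is, and so neither accounts for the size of the gains they observe at low entropy.

We show that the estimator gets essentially full credit for the duplicates it skips. Let $n_k$ be the expected number of independent draws from $p$ needed to see $k$ distinct values. We prove that, for all $p$ and $f$,
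\begin{equation}\label{eq:intro}
\Var(\eUS)\le\frac{\Var_p(f)}{\max\{1+n_{k-1},\ n_k/5\}}.
\end{equation}
The denominator is always at least $k$. It grows at least like $k^\alpha$ for a power law with exponent $\alpha>1$, and exponentially for a geometric distribution. Conversely, some nonconstant $f$ has $\Var(\eUS)\ge(1/n_k-\min_ip(i))\Var_p(f)$. On the large domains of sequence models, where $\min_ip(i)$ is negligible, \eqref{eq:intro} is therefore sharp both up to one sample and up to a constant factor. For the gradient estimator with baseline we obtain a bound of the same form as the exact variance of leave-one-out REINFORCE, with coupon collector times in place of the number of samples.

\paragraph{Related work.}
The unordered set estimator is an instance of the estimator of \citet{murthy1957}. It improves on that of \citet{raj1956}, which gives the classical bound $\Var_p(f)/k$. Refining the analysis of Raj's equally weighted estimator cannot give \eqref{eq:intro}, since its variance is at least $\Var_p(f)/k^2$. \citet{pathak1964} connected sampling without replacement to the inverse sampling of \citet{sampford1962}, and we use this connection. For asymptotic theory and integral representations, see \citet{rosen1972} and \citet{andreatta1986}.

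In the sketching literature the same design is called bottom-$k$ sampling. The standard bounds for its threshold estimator are of order $1/(k-1)$ \citep{cohen2008,cohen2020}. For priority sampling, which uses different random keys, \citet{szegedy2006} proved that one extra sample suffices to match the optimal sum of per-item variances; see also \citet{daliri2023}. \citet{jolly2026} determine when products of threshold weights have finite second moments.

Other work chooses the design using full knowledge of $p$. The factor $(|D|-k)/(k(|D|-1))$, familiar from \citet{rao1962}, is the best possible uniformly in $p$; see \citet{wang2026}, who also improve it for peaked distributions by keeping the heaviest outcomes, as \citet{liu2019} do. Minimax strategies are studied by \citet{cheng1983} and, for bounded outcomes, by \citet{aronow2026}. To our knowledge, no matching finite-sample bounds for general $p$ were known for the unordered set estimator, and no bound that improves with the concentration of $p$ was known for its version with baseline.

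\section{Preliminaries}
The domain $D$ is finite, $p_i=p(i)>0$, $f_i=f(i)$, and $2\le k<|D|$. (With $k\ge|D|$ evaluations the expectation is summed exactly.) We write $q(A)=\sum_{i\notin A}p_i$ for the mass outside $A$, $p_{\min}=\min_ip_i$, and $\E[Y;H]=\E[Y\1_H]$.

\paragraph{The unordered set estimator.}
Let $X_1,X_2,\dots$ be independent draws from $p$. The set $S^m$ of the first $m$ distinct values is a sample without replacement, with inclusion probabilities $\pi_m(i)=P(i\in S^m)$. As in \citet{kool2020}, $p(S^k)$ is the probability of the set $S^k$, and $p^{D\setminus J}$ refers to sampling from $p$ restricted to $D\setminus J$. The estimator is
\begin{equation}
\eUS=\sum_{i\in S^k}p_iR(S^k,i)f_i=\E[f(X_1)\mid S^k],\qquad
R(S^k,i)=\frac{p^{D\setminus\{i\}}(S^k\setminus\{i\})}{p(S^k)},
\end{equation}
where the second expression for $\eUS$ is their Theorem~1. The weights $w_i=\1\{i\in S^k\}p_iR(S^k,i)$ thus satisfy $\E w_i=p_i$ and $\sum_iw_i=1$.

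\paragraph{The coupon collector time.}
Let $N_m$ be the index of the draw at which the $m$-th distinct value appears. Summing geometric waiting times gives
\begin{equation}\label{eq:n}
n_m=\E N_m=\sum_{r=0}^{m-1}\E\Big[\frac1{q(S^r)}\Big]\ge m,\qquad
\pi_m(i)=\sum_{r=0}^{m-1}\E\Big[\frac{p_i}{q(S^r)};\,i\notin S^r\Big]\le p_in_m.
\end{equation}

\paragraph{Exponential clocks.}
Place the draws at the points of an independent Poisson process of rate one. The times $E_i$ at which the values $i$ first appear are independent exponential variables with rates $p_i$. This is the Gumbel-Top-$k$ trick, with perturbed log-probabilities $-\log E_i$. Put
\[
u_i(t)=1-e^{-p_it},\qquad A_t=\{i:E_i\le t\},\qquad
\nu_t(A)=P(A_t=A)=e^{-q(A)t}\prod_{i\in A}u_i(t).
\]
For $V\subseteq D$, let $T_m^V$ be the $m$-th smallest clock in $V$. We abbreviate $T_m=T_m^D$ and $T_m^{-i}=T_m^{D\setminus\{i\}}$, so that $T_m\le T_m^{-i}\le T_{m+1}$. Given $N_m$, the time $T_m$ is Gamma distributed with shape $N_m$. Moreover, $i\in S^m$ exactly when $E_i<T_m^{-i}$. Hence
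\begin{equation}\label{eq:clock}
\E T_m=n_m,\qquad \E\frac1{T_k}=\E\frac1{N_k-1},\qquad \pi_m(i)=\E\,u_i(T_m^{-i}).
\end{equation}

\paragraph{Threshold weights.}
The pair $(S^k,T_{k+1})$ has density $q(A)\nu_t(A)$ at $(A,t)$. Deleting the factors $u_j(t)$, $j\in J\subseteq A$, from this density and integrating over $t$ gives $p^{D\setminus J}(A\setminus J)$ \citep[Appendix~B]{kool2020}. Therefore the weights $\eta_i=\1\{i\in S^k\}/u_i(T_{k+1})$ satisfy
\begin{equation}\label{eq:rb}
\E\Big[\prod_{j\in J}\eta_j\Bigm|S^k\Big]=\frac{p^{D\setminus J}(S^k\setminus J)}{p(S^k)}\quad\text{when }J\subseteq S^k.
\end{equation}
In particular, $\E[p_i\eta_i\mid S^k]=w_i$.

\section{Methodology}
The variances we study are controlled by inverse moments of the times $T_m$. Jensen's inequality bounds these from below, whereas we need bounds from above. We first show that its direction can be reversed at the price of one sample. We then apply this to expectations and to gradients.

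\subsection{One more sample pays for size bias}
\begin{lemma}\label{lem:size}
Let $V\subseteq D$ and $1\le m<|V|$. The size-biased version of $T_m^V$ is stochastically smaller than $T_{m+1}^V$. That is, for every nonincreasing $\varphi:(0,\infty)\to[0,\infty)$,
\[
\E[T_m^V]\;\E[\varphi(T_{m+1}^V)]\le\E[T_m^V\varphi(T_m^V)].
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}
For very flat distributions $T_m$ tends to a Gamma variable of shape $m$, whose size-biased version has shape $m+1$, so the lemma is tight in that limit. Taking $\varphi(t)=1/t$ and then $\varphi(t)=1/t^2$ gives
\begin{equation}\label{eq:inv}
\E\frac1{T_{m+1}}\le\frac1{n_m}\quad(m\ge1),\qquad
\E\frac1{T_{m+1}^2}\le\frac1{n_m}\,\E\frac1{T_m}\le\frac1{n_mn_{m-1}}\quad(m\ge2).
\end{equation}

\subsection{The variance of the unordered set estimator}
\begin{definition}
The \emph{variance ratio} is $\rho_k(p)=\sup_f\Var(\eUS)/\Var_p(f)$, where $f$ ranges over nonconstant functions. Its reciprocal is the \emph{effective sample size}.
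\end{definition}
Our lower bounds use a standard observation \citep[cf.][]{godambe1965}. If a random variable $e$ vanishes outside an event of probability $\pi$, then by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
\Var(e)\ge(\E e)^2(1/\pi-1).
\end{equation}

\begin{theorem}\label{thm:ess}
For every distribution $p$ and every $2\le k<|D|$,
\begin{equation}
\frac1{n_k}-p_{\min}\ \le\ \rho_k(p)\ \le\ \min\Big\{\frac1{1+n_{k-1}},\ \frac5{n_k}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
For the lower bound, let $f$ be the indicator of a least likely outcome $i$. Then $\Var_p(f)\le p_i$, while \eqref{eq:cs} and \eqref{eq:n} give $\Var(\eUS)\ge p_i/n_k-p_i^2$.

For the first upper bound, let $M=N_{k+1}-1\ge2$ and consider the inverse sampling mean $\bar f=M^{-1}\sum_{r\le M}f(X_r)$. The event $\{M=m,\,S^k=A\}$ is invariant under permutations of $X_1,\dots,X_m$. Hence $\E[\bar f\mid S^k]=\E[f(X_1)\mid S^k]=\eUS$, and
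\[
\E[\bar f^2\mid M]=\E[f(X_1)f(X_2)\mid M]+\frac{\E[(f(X_1)-f(X_2))^2\mid M]}{2M}.
\]
Since $\E[f(X_1)f(X_2)]=\mu^2$, it follows that
\begin{equation}\label{eq:pairs}
\Var(\eUS)\le\Var(\bar f)=\frac12\sum_{i\ne j}p_ip_j(f_i-f_j)^2\,\E[1/M\mid X_1=i,X_2=j].
\end{equation}
Put $c_i=\E[1/N_k\mid X_1=i]$. If $X_2$ is deleted from the sequence, the first $M$ remaining draws still contain at least $k$ distinct values. So the conditional expectation in \eqref{eq:pairs} is at most $c_i$, and by symmetry at most $\min(c_i,c_j)$. For every $U\subseteq D$,
\[
\frac12\sum_{i,j\in U}p_ip_j(f_i-f_j)^2\le\Big(\sum_{j\in U}p_j\Big)\sum_{i\in U}p_i(f_i-\mu)^2\le\Big(\sum_{j\in U}p_j\Big)\Var_p(f).
\]
Apply this to $U=\{i:c_i>y\}$ and integrate over $y>0$. The result is $\rho_k\le\sum_jp_jc_j=\E[1/N_k]$. Now $Y=1/(N_k-1)$ has $\E Y\le1/n_{k-1}$ by \eqref{eq:clock} and \eqref{eq:inv}. As $y/(1+y)$ is increasing and concave,
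\[
\E\frac1{N_k}=\E\frac Y{1+Y}\le\frac1{1+n_{k-1}}.
\]

For the second upper bound, let $q_*=\min_{|C|=k-1}q(C)$. Lemma~\ref{lem:tail} in Appendix~\ref{app:tail} shows that $\rho_k\le4q_*$. By \eqref{eq:n}, $n_k\le n_{k-1}+1/q_*$. Thus $\rho_kn_k\le\rho_kn_{k-1}+\rho_k/q_*\le5$.
\end{proof}

\paragraph{A bound for each function.}
A particular $f$ can be much easier than the worst case, for instance when it varies only on outcomes that are almost always sampled. The next theorem captures this.

\begin{theorem}\label{thm:each}
For every $p$, every $f$ and every $2\le k<|D|$,
\begin{equation}\label{eq:each}
\Var(\eUS)\le\min_{c\in\mathbb R}\ \sum_{i\in D}p_i^2\Big(\frac1{\pi_{k-1}(i)}-1\Big)(f_i-c)^2.
\end{equation}
\end{theorem}
\begin{proof}
Let $Z=\sum_ip_i(f_i-c)(\eta_i-1)$. By \eqref{eq:rb} and $\sum_iw_i=1$, we have $\E[Z\mid S^k]=\eUS-\mu$. The linear case \eqref{eq:linear} of Lemma~\ref{lem:poly} in Appendix~\ref{app:poly} gives
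\[
\Var(\eUS)\le\E Z^2\le\sum_ip_i^2(f_i-c)^2\,\E\Big[\frac1{u_i(T_k^{-i})}-1\Big].
\]
Write $T=T_{k-1}^{-i}$. Both $u_i(t)$ and $t/u_i(t)$ are increasing, so $\E[u_i(T)]\,\E[T/u_i(T)]\le\E T$ by Chebyshev's association inequality. Lemma~\ref{lem:size} with $V=D\setminus\{i\}$ and $\varphi=1/u_i$ now yields
\[
\E\frac1{u_i(T_k^{-i})}\le\frac{\E[T/u_i(T)]}{\E T}\le\frac1{\E u_i(T)}=\frac1{\pi_{k-1}(i)}.\qedhere
\]
\end{proof}
The right side of \eqref{eq:each} is the variance of an idealized method that includes each $i$ independently with probability $\pi_{k-1}(i)$, weights by the inverse of that probability, and subtracts the best constant baseline. The unordered set estimator needs to know neither these probabilities nor that baseline.

The coefficients are optimal up to one sample. By \eqref{eq:cs} applied to indicators, any valid bound $\sum_ia_if_i^2$ has $a_i\ge p_i^2(1/\pi_k(i)-1)$. The extra sample cannot simply be dropped: for uniform $p$, the variance is $|D|/(|D|-1)$ times the right side of \eqref{eq:each} with $\pi_k$ in place of $\pi_{k-1}$.

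\subsection{The policy gradient estimator with baseline}
Let $p=p_{\bm\theta}$ be differentiable. Fix a direction $\bm v$ and put $\psi_i=\bm v^\top\nabla_{\bm\theta}\log p_{\bm\theta}(i)$. Then $\E_p\psi=0$, and the derivative of $\mu$ in this direction is $\gamma=\E_p[\psi(f-\mu)]$. The corresponding component of the unbiased estimator in Theorem~2 of \citet{kool2020} is
\begin{equation}\label{eq:bl}
\eBL=\sum_{i\in S^k}p_i\psi_iR(S^k,i)\Big(f_i-\sum_{j\in S^k}p_j\frac{p^{D\setminus\{i,j\}}(S^k\setminus\{i,j\})}{p^{D\setminus\{i\}}(S^k\setminus\{i\})}f_j\Big).
\end{equation}
Its counterpart with $\ell\ge2$ independent samples is leave-one-out REINFORCE \citep{kool2019},
\[
\eWR_\ell=\frac1\ell\sum_{r=1}^\ell\psi(X_r)\Big(f(X_r)-\frac1{\ell-1}\sum_{s\ne r}f(X_s)\Big).
\]
After centering $f$, the single sum and the double sum in this expression are uncorrelated, and
\begin{equation}\label{eq:rloo}
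\Var(\eWR_\ell)=\frac{\sigma_1^2}\ell+\frac{\sigma_2^2}{\ell(\ell-1)},\qquad
\begin{aligned}
\sigma_1^2&=\Var_p(\psi(f-\mu)),\\
\sigma_2^2&=\Var_p(\psi)\Var_p(f)+\gamma^2.
\end{aligned}
\end{equation}
The first term is the variance with the exact baseline $\mu$. The second is the cost of estimating it.

\begin{theorem}\label{thm:grad}
For every $p_{\bm\theta}$, $f$ and $\bm v$, and every $4\le k<|D|$,
\begin{equation}\label{eq:grad}
\Var(\eBL)\le\frac{\sigma_1^2}{n_{k-2}}+\frac{3\sigma_2^2}{n_{k-2}\,n_{k-3}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:grad}.
\end{proof}
So the cost of the built-in baseline is of second order in the \emph{effective} sample size, even though the baseline is computed from only $k$ dependent samples.

\begin{corollary}
If $k\ge4$ and $2\le\ell\le n_{k-3}/\sqrt3$, the covariance matrix of the unordered set gradient estimator with baseline is at most that of leave-one-out REINFORCE with $\ell$ samples, in the positive semidefinite order.
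\end{corollary}
\begin{proof}
For every $\bm v$, each term of \eqref{eq:grad} is at most the corresponding term of \eqref{eq:rloo}.
\end{proof}

\paragraph{Sharpness of the leading term.}
Let $f$ be the indicator of $i$ and differentiate with respect to the softmax logit of $i$, so that $\psi=f-p_i$. Then $\sigma_1^2\le p_i$ and $\sigma_2^2\le2p_i^2$, while \eqref{eq:cs} gives $\Var(\eBL)\ge p_i(1-p_i)^2(1/n_k-p_i)$. Any valid bound $a\sigma_1^2+b\sigma_2^2$ with $a,b\ge0$ therefore has $a\ge(1-p_i)^2(1/n_k-p_i)-2bp_i$. When $p_{\min}$ is negligible, the leading coefficient in \eqref{eq:grad} is thus optimal up to two samples.

\paragraph{Scope \& limitations.}
We do not claim that the constants $5$ and $3$ are optimal, and Theorem~\ref{thm:grad} does not cover $k<4$. The lower bound in Theorem~\ref{thm:ess} concerns the worst function and is informative only when $p_{\min}<1/n_k$. If the sample covers most of a small, nearly uniform domain, Theorem~\ref{thm:each} is the more accurate bound.

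\subsection{Relation to other multi-sample estimators}
\paragraph{Relation to sum-and-sample estimators.}
Summing over a set $C$ and sampling $k-|C|$ times from its complement guarantees the variance ratio $q(C)/(k-|C|)$ \citep{liu2019}. Seeing $m$ distinct values takes at least $m-|C|$ draws outside $C$, so
\begin{equation}\label{eq:sas}
n_m\ge\max_{|C|<m}\frac{m-|C|}{q(C)}.
\end{equation}
By Theorem~\ref{thm:ess}, the unordered set estimator with one extra sample meets this guarantee for the best $C$, without having to find $C$. Our bound can also be better by an unbounded factor. For the uniform distribution on $k+1$ points, $n_{k-1}$ is of order $k\log k$, while $(k-|C|)/q(C)\le k+1$ for all $C$.

\paragraph{Relation to the best unbiased estimator.}
We can also compare with every other method. A \emph{strategy} knows $p$, evaluates $f$ at points chosen randomly and adaptively, and returns an arbitrary function of what it has seen. Let
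\[
\kappa=\max_{x>0}\,(1+1/x)(1-e^{-x})=1.298\ldots
\]
\begin{corollary}\label{cor:opt}
Fix $p$ and $\rho>0$. Suppose that, for every $f$, a strategy is unbiased, makes at most $m$ evaluations in expectation, and has variance at most $\rho\Var_p(f)$. Then the unordered set estimator with $k=\lceil\kappa m\rceil+2$ has $\rho_k(p)\le\rho$.
\end{corollary}
\begin{proof}
We may assume $k<|D|$. On $f=0$ the strategy returns $0$ almost surely. Let $a_i$ be the probability that it then evaluates $i$. With the same random seed, its run on the indicator of $i$ is identical until $i$ is evaluated. So \eqref{eq:cs} gives $p_i^2(1/a_i-1)\le\rho p_i$, and
\[
m\ge\sum_ia_i\ge\sum_i\frac{p_i/\rho}{1+p_i/\rho}\ge\frac1\kappa\sum_iu_i(1/\rho).
\]
On the other hand, \eqref{eq:clock}, the inequality $T_{k-2}^{-i}\le T_{k-1}$ and concavity of $u_i$ give
\[
\kappa m\le k-2=\sum_i\pi_{k-2}(i)\le\sum_iu_i(n_{k-1}).
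\]
Hence $n_{k-1}\ge1/\rho$, and Theorem~\ref{thm:ess} applies.
\end{proof}

\section{Examples}
\subsection{High and low entropy}
As $\max_ip_i\to0$ with $k$ fixed, $n_m\to m$ for $m\le k$, and both sides of Theorem~\ref{thm:ess} tend to $1/k$.

If $p_i\propto i^{-\alpha}$ with $\alpha>1$, let $C$ in \eqref{eq:sas} consist of the $\lfloor m/2\rfloor$ most likely outcomes. This gives $n_m\ge c_\alpha m^\alpha$, uniformly in $|D|$. Hence $\rho_k=O(k^{-\alpha})$, and the gradient variance is $O(\sigma_1^2k^{-\alpha}+\sigma_2^2k^{-2\alpha})$.

If $p_i\propto2^{-i}$, the $m-1$ most likely outcomes give $n_m\ge2^{m-1}$. Twelve evaluations are then more accurate than a thousand independent samples, for every nonconstant $f$.

\subsection{The constant $\kappa$ is optimal}
Take one outcome of mass $\delta=N^{-2}$ and $N$ outcomes of mass $(1-\delta)/N$, and let $N\to\infty$. A strategy can evaluate the light outcome together with a uniform subset of $m-1$ heavy ones. Its variance ratio is at most $(N-m+1)/((m-1)(N-1))$, which is $(1+o(1))/(Nx)$ if $m/N\to x/(1+x)$.

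If $k/N\to\beta\in(0,1)$, then \eqref{eq:n} gives
\[
n_k\le\frac1{1-\delta}\sum_{r<k}\frac N{N-r}=(1+o(1))\,N\log\frac1{1-\beta}.
\]
By the lower bound in Theorem~\ref{thm:ess}, matching the strategy requires $\beta\ge1-e^{-x}$. Taking the $x$ that attains $\kappa$ shows that Corollary~\ref{cor:opt} fails with any smaller constant.

\section{Discussion}
We have shown that the unordered set estimator behaves like independent sampling in which duplicates cost nothing. This gives one explanation for both regimes seen by \citet{kool2020}: at high entropy there are few duplicates and $n_k\approx k$, while at low entropy $n_k$ is much larger. The guarantee can be monitored during training, since by \eqref{eq:n} the sum $\sum_{r<k}1/q(S^r)$ estimates $n_k$ without bias from the sampled probabilities alone. The best constant in $\rho_k\le5/n_k$ remains open, as does the question whether the factor $3$ in Theorem~\ref{thm:grad} can be removed with a bounded number of extra samples.

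\appendix
\section{Proof of the size-bias inequality}\label{app:size}
In this appendix all sets, clocks and masses refer to $V$. In particular $q(A)=\sum_{j\in V\setminus A}p_j$. Write $K_t=|A_t|$ and $\tau_m=\E T_m$. Lemma~\ref{lem:size} is equivalent to
\begin{equation}\label{eq:goal}
\E[T_m;T_m>s]\le\tau_mP(T_{m+1}>s)\qquad\text{for all }s\ge0.
\end{equation}
We obtain this by combining two lemmas.

\begin{lemma}\label{lem:a}
$\displaystyle\tau_{m+1}P(T_{m+1}>s)\ge\E[T_m;T_m>s]+\int_s^\infty P(K_t=m)\,dt$.
\end{lemma}
\begin{proof}
Let $r(A)$ be the expected time for the process $A_t$, started from $A$, to reach size at least $m+1$. Thus $r(\emptyset)=\tau_{m+1}$, and $r(A)=0$ if $|A|>m$. Put $\Delta_j(A)=r(A)-r(A\cup\{j\})$. This vanishes for $j\in A$, and it is nonnegative, as one sees by using the same clocks for both starting sets. Conditioning on the first jump gives
\begin{equation}\label{eq:drift}
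\sum_jp_j\Delta_j(A)=1\qquad\text{if }|A|\le m.
\end{equation}
Telescoping along the path,
\[
\tau_{m+1}-r(A_s)=\sum_j\1\{E_j\le s\}\,\Delta_j(A_{E_j}\setminus\{j\}).
\]
Multiply by $\1\{K_s\le m\}$ and take expectations. The process $A'_t=A_t\setminus\{j\}$ is independent of $E_j$, and $\Delta_j(A_t)=\1\{E_j>t\}\Delta_j(A'_t)$. So the $j$-th term on the right equals
\begin{align*}
\int_0^sp_je^{-p_jt}\,\E[\Delta_j(A'_t);|A'_s|\le m-1]\,dt
&=\int_0^sp_j\,\E[\Delta_j(A_t);|A'_s|\le m-1]\,dt\\
&\ge\int_0^sp_j\,\E[\Delta_j(A_t);K_s\le m-1]\,dt.
\end{align*}
Summing over $j$ and using \eqref{eq:drift}, we find
\[
\tau_{m+1}P(T_{m+1}>s)-\E\,r(A_s)\ge sP(T_m>s).
\]
Finally, by the Markov property,
\[
\E\,r(A_s)=\E(T_{m+1}-s)_+=\E(T_m-s)_++\int_s^\infty P(K_t=m)\,dt,
\]
and $\E(T_m-s)_++sP(T_m>s)=\E[T_m;T_m>s]$.
\end{proof}

\begin{lemma}\label{lem:b}
$\displaystyle\int_s^\infty P(K_t=m)\,dt\ge(\tau_{m+1}-\tau_m)\,P(T_{m+1}>s)$.
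\end{lemma}
\begin{proof}
The function $P(K_t=m)/(\tau_{m+1}-\tau_m)$ is a probability density in $t$. The density of $T_{m+1}$ is $\lambda(t)P(K_t=m)$, where $\lambda(t)=\E[q(A_t)\mid K_t=m]$. Since the likelihood ratio order implies the stochastic order, it suffices to show that $\lambda$ is nonincreasing.

Given $K_t=m$, the probability of $A_t=A$ is proportional to $\prod_{j\in A}x_j$, where $x_j=e^{p_jt}-1$. Let $I_j=\1\{j\in A_t\}$ and $a_j=\partial_t\log x_j=p_j/(1-e^{-p_jt})$. With covariances taken under this conditional law, for which $\sum_jI_j$ is constant,
\[
\lambda'(t)=-\Cov\Big(\sum_jp_jI_j,\sum_ja_jI_j\Big)=\sum_{i<j}\Cov(I_i,I_j)(p_i-p_j)(a_i-a_j).
\]
The products $(p_i-p_j)(a_i-a_j)$ are nonnegative, because $a_j$ is increasing in $p_j$. The covariance $\Cov(I_i,I_j)$ is a positive multiple of $e_{m-2}e_m-e_{m-1}^2$, where $e_r$ is the elementary symmetric polynomial in $(x_l)_{l\ne i,j}$, taken to be zero for $r$ out of range. This is nonpositive by Newton's inequalities. Hence $\lambda'\le0$.
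\end{proof}
Substituting Lemma~\ref{lem:b} into Lemma~\ref{lem:a} gives \eqref{eq:goal}, which proves Lemma~\ref{lem:size}.

\section{Second moments of polynomials in the threshold weights}\label{app:poly}
Put $\xi_i(A,t)=\1\{i\in A\}/u_i(t)-1$, so that $\eta_i-1=\xi_i(S^k,T_{k+1})$. It is classical that $\xi_i(A_t,t)$ is a martingale when time runs backwards, and thresholds have been treated as stopping times before \citep{ting2022}. The next lemma is the resulting quadratic variation bound, which we verify directly. Let
\begin{equation}\label{eq:omega}
\omega_i(t)=\frac{u_i'(t)}{u_i(t)^2}=\frac{p_i}{4\sinh^2(p_it/2)}\le\frac1{p_it^2},\qquad
\int_t^\infty\omega_i(s)\,ds=\frac1{u_i(t)}-1=\frac1{e^{p_it}-1}.
\end{equation}

\begin{lemma}\label{lem:poly}
Let $Q$ be a polynomial on $\mathbb R^D$ that is affine in each variable, with $Q(0)=0$, and let $Z=Q(\xi(S^k,T_{k+1}))$. Then
\[
\E Z^2\le\sum_i\int_0^\infty\omega_i(t)\,\E\big[(\partial_iQ)(\xi(A_t,t))^2;\,T_k^{-i}\le t\big]\,dt.
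\]
\end{lemma}
\begin{proof}
Write $z_t(A)=Q(\xi(A,t))$ and $\beta_i=u_i'(t)/u_i(t)$. For $i\in A$ we have $z_t(A)-z_t(A\setminus\{i\})=\partial_iQ/u_i$, where $\partial_iQ$ does not involve $\xi_i$. Differentiating the definitions gives
\begin{align*}
-\partial_t\nu_t(A)&=\sum_{i\notin A}\beta_i\nu_t(A\cup\{i\})-\sum_{i\in A}\beta_i\nu_t(A),\\
-\partial_tz_t(A)&=\sum_{i\in A}\beta_i\big(z_t(A)-z_t(A\setminus\{i\})\big),
\end{align*}
and $\sum_{i\notin A}\beta_i\nu_t(A\cup\{i\})=q(A)\nu_t(A)$. For $t>0$ define
\[
\Phi(t)=\sum_{|A|>k}\nu_t(A)z_t(A)^2+\int_t^\infty\sum_{|A|=k}q(A)\nu_s(A)z_s(A)^2\,ds.
\]
Collecting the terms that carry the factor $\nu_t(A)$,
\begin{align*}
-\Phi'(t)&=\sum_{|A|>k}\nu_t(A)\sum_{i\in A}\beta_i\Big[z_t(A\setminus\{i\})^2-z_t(A)^2+2z_t(A)\big(z_t(A)-z_t(A\setminus\{i\})\big)\Big]\\
&=\sum_{|A|>k}\nu_t(A)\sum_{i\in A}\beta_i\big(z_t(A)-z_t(A\setminus\{i\})\big)^2
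=\sum_i\omega_i(t)\,\E[(\partial_iQ)^2;T_k^{-i}\le t].
\end{align*}
The last step uses that $i\in A_t$ has probability $u_i(t)$, independently of the other clocks. Since $Q(0)=0$, we have $\Phi(t)\to0$ as $t\to\infty$. The integral in $\Phi(t)$ equals $\E[Z^2;T_{k+1}>t]$, which is therefore at most $\int_t^\infty(-\Phi')$. Let $t\downarrow0$.
\end{proof}
For linear $Q$, \eqref{eq:omega} turns the lemma into
\begin{equation}\label{eq:linear}
\E\Big(\sum_iy_i(\eta_i-1)\Big)^2\le\sum_iy_i^2\,\E\Big[\frac1{u_i(T_k^{-i})}-1\Big],
\end{equation}
whose right side is the known variance of the threshold estimator \citep{cohen2008}.

\section{A bound by the mass outside the top $k-1$ outcomes}\label{app:tail}
\begin{lemma}\label{lem:tail}
With $q_*=\min_{|C|=k-1}q(C)$, we have $\rho_k\le4q_*$.
\end{lemma}
\begin{proof}
We first check that the weights are negatively correlated, which also follows from \citet{pathak1966}. For $i\ne j$, let $B'$ be the set of the first $k-2$ elements of $D\setminus\{i,j\}$ to appear, and let $T'=T_{k-1}^{D\setminus\{i,j\}}$. Both $i$ and $j$ are sampled exactly when $E_i,E_j<T'$, and then $S^k=B'\cup\{i,j\}$. By the definition of $R$ and Chebyshev's association inequality,
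\[
\E[w_iw_j]=p_ip_j\,\E\left[\frac{\E[u_i(T')\mid B']\;\E[u_j(T')\mid B']}{\E[u_i(T')u_j(T')\mid B']}\right]\le p_ip_j.
\]
Since $\sum_iw_i=1$, this implies
\begin{equation}\label{eq:lap}
\Var(\eUS)=-\sum_{i<j}\Cov(w_i,w_j)(f_i-f_j)^2\le2\sum_i\Var(w_i)(f_i-\mu)^2.
\end{equation}

Now fix $i$. Let $B$ be the set of the first $k-1$ elements of $D\setminus\{i\}$ to appear, and let $T=T_k^{-i}$. In the same way,
\begin{equation}\label{eq:vi}
\Var(w_i)=p_i^2\,\E\Big[\frac1{\E[u_i(T)\mid B]}-1\Big].
\end{equation}
Let $C$ consist of the $k-1$ most likely elements of $D\setminus\{i\}$, so that $q(C\cup\{i\})\le q_*$. We split the outer expectation in \eqref{eq:vi} according to whether $B=C$.

Given $B=C$, the gap $T-T_{k-1}^{-i}$ is exponential with rate at most $q_*$. Hence $\E[u_i(T)\mid B=C]\ge p_i/(p_i+q_*)$, and this case contributes at most $q_*/p_i$.

If $B\ne C$, then $B$ contains some $j\notin C\cup\{i\}$. With $T'$ as above, $j\in B$ means $E_j<T'$, and then $T=T'$. So $\E[1/T;j\in B]=\E[u_j(T')/T']\le p_j$. By Jensen's inequality and $1/u_i(t)-1\le1/(p_it)$, this case contributes at most
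\[
\frac1{p_i}\E[1/T;B\ne C]\le\frac1{p_i}\sum_{j\notin C\cup\{i\}}p_j\le\frac{q_*}{p_i}.
\]
Thus $\Var(w_i)\le2p_iq_*$, and \eqref{eq:lap} completes the proof.
\end{proof}

\section{The policy gradient estimator with baseline}\label{app:grad}
The baseline makes the estimator quadratic in the threshold weights, so Lemma~\ref{lem:poly} leads to second moments of affine functions on the event that many clocks have rung. We bound these first.

\begin{lemma}\label{lem:trunc}
Let $V\subseteq D$ with $|V|\ge k\ge2$, and let $F$ be the distribution function of $T_{k-1}^V$. For all $t>0$ and all real $b$ and $(y_j)_{j\in V}$,
\[
\E\Big[\Big(b+\sum_{j\in V}y_j\xi_j(A_t,t)\Big)^2;\,T_k^V\le t\Big]\le b^2F(t)+\Big(\frac{F(t)}t+F'(t)\Big)\sum_{j\in V}\frac{y_j^2}{p_j}.
\]
\end{lemma}
\begin{proof}
Write $A=A_t\cap V$, $K=|A|$ and $\xi_j=\xi_j(A_t,t)$. The event in question is $\{K\ge k\}$. By independence of the clocks, $\E[\xi_jG(A)]=\E[G(A\cup\{j\})-G(A)]$ for any function $G$. Applying this once, and then twice for $j\ne l$, gives
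\begin{align*}
\E[\xi_j;K\ge k]&=P(j\notin A,\,K=k-1),\\
\E[\xi_j\xi_l;K\ge k]&=P(j,l\notin A,\,K=k-2)-P(j,l\notin A,\,K=k-1).
\end{align*}
Conditioning on whether $j\in A$ gives
\[
\E[\xi_j^2;K\ge k]=\frac{P(|A\setminus\{j\}|\ge k-1)}{e^{p_jt}-1}-P(j\notin A,\,K=k-1).
\]
With $Y=\sum_{j\in V\setminus A}y_j$, the left side of the lemma therefore equals
\begin{multline*}
b^2P(K\ge k)+\E[2bY-Y^2;K=k-1]\\
+\E\Big[Y^2-\sum_{j\in V\setminus A}y_j^2;\,K=k-2\Big]+\sum_{j\in V}y_j^2\,\frac{P(|A\setminus\{j\}|\ge k-1)}{e^{p_jt}-1}.
\end{multline*}
As $2bY-Y^2\le b^2$, the first two terms total at most $b^2P(K\ge k-1)=b^2F(t)$. For the third, use $Y^2\le(\sum_{j\in V\setminus A}p_j)\sum_{j\in V}y_j^2/p_j$ and $\E[\sum_{j\in V\setminus A}p_j;K=k-2]=F'(t)$. In the fourth, each fraction is at most $F(t)/(p_jt)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
The weights of the inner sum in \eqref{eq:bl} are $P(X_2=j\mid X_1=i,S^k)$, which add up to one. So the estimator is unchanged when a constant is added to $f$, and we may assume $\mu=0$. Put $g_i=\psi_if_i$ and $h_{ij}=\psi_if_j+\psi_jf_i$. Then
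\begin{equation}\label{eq:h}
h_{ii}=2g_i,\qquad\sum_{j\ne i}p_jh_{ij}=-2p_ig_i,\qquad\sum_{i,j}p_ip_jh_{ij}^2=2\sigma_2^2.
\end{equation}
By \eqref{eq:rb}, $\eBL$ is the conditional expectation given $S^k$ of
\[
\sum_ip_i(1-p_i)g_i\eta_i-\sum_{i<j}p_ip_jh_{ij}\eta_i\eta_j
=\gamma+\sum_ip_i(1+p_i)g_i\xi_i-\sum_{i<j}p_ip_jh_{ij}\xi_i\xi_j,
\]
where $\xi_i=\eta_i-1$ and we have used \eqref{eq:h}. Since $\E[\sum_ip_i\xi_i\mid S^k]=0$, we may subtract $\gamma\sum_ip_i\xi_i$. Thus $\eBL-\gamma=\E[Q(\xi)\mid S^k]$ for
\[
Q(\xi)=\sum_ib_i\xi_i-\sum_{i<j}p_ip_jh_{ij}\xi_i\xi_j,\qquad b_i=p_i(g_i-\gamma)+p_i^2g_i.
\]

Apply Lemma~\ref{lem:poly} to $Q$. Bound its $i$-th integrand by Lemma~\ref{lem:trunc}, with $V=D\setminus\{i\}$, $b=b_i$ and $y_j=-p_ip_jh_{ij}$. For a positive variable $T$ with distribution function $F$ and density $F'$,
\[
\int_0^\infty t^{-2}\big(F(t)/t+F'(t)\big)\,dt=\tfrac32\,\E T^{-2}.
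\]
Together with \eqref{eq:omega} and $T_{k-1}^{-i}\ge T_{k-1}$, this gives
\begin{equation}\label{eq:almost}
\Var(\eBL)\le\E Q(\xi)^2\le\sum_i\E\frac{b_i^2}{e^{p_iT_{k-1}}-1}+\frac32\,\E[T_{k-1}^{-2}]\sum_{i\ne j}p_ip_jh_{ij}^2.
\end{equation}
By $e^x-1\ge x+x^2/2$ and Cauchy--Schwarz,
\[
\frac{b_i^2}{e^{p_it}-1}\le\frac{p_i^2(g_i-\gamma)^2}{p_it}+\frac{p_i^4g_i^2}{p_i^2t^2/2}=\frac{p_i(g_i-\gamma)^2}t+\frac{p_i^2h_{ii}^2}{2t^2}.
\]
The last term is absorbed by adding the diagonal $i=j$ to the second sum in \eqref{eq:almost}. With \eqref{eq:h} we conclude that
\[
\Var(\eBL)\le\sigma_1^2\,\E[T_{k-1}^{-1}]+3\sigma_2^2\,\E[T_{k-1}^{-2}].
\]
The theorem follows from \eqref{eq:inv} with $m=k-2\ge2$.
\end{proof}

\end{document}
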